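# A short proof of consistent threshold selection in high-dimensional threshold auto-regressive models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Safikhani, Tank and Shojaie (2022) estimate threshold auto-regressive models with many components by a fused lasso followed by an information criterion. Their main theorem asserts that this procedure recovers the number and the values of the thresholds. We give a short proof, based on the observation that the prescribed penalties make the lasso fit vanish on every segment not aligned with a true regime. The criterion then has an explicit approximation, and one inequality yields both conclusions, with a smaller localization error. The probabilistic part needs only blocking and Bernstein's inequality. The theorem as printed is false, as two examples show. We prove it after correcting one logarithmic factor and one tuning parameter, and with the regularity conditions used in the original proof made explicit.

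**Keywords and phrases:** Threshold auto-regression, fused lasso, information criterion, β-mixing.

## 1. Introduction

In a threshold auto-regressive (TAR) model [8, 9], the transition matrix is a step function of an observed switching variable. When the number of steps is unknown, a common strategy is to generate candidate thresholds with a total variation penalty and then prune them.

Harchaoui and Lévy-Leduc [4] used such a penalty for change points, and Chan et al. [3] developed the two-stage strategy for univariate TAR models. Safikhani and Shojaie [6] treated structural breaks in high-dimensional auto-regressions. Zhang et al. [15] adapted their method to high-dimensional TAR models. Related consistency proofs concern other estimators or models. Wang et al. [11] analyze dynamic programming through four kinds of segments, and Sun et al. [7] prune candidate mean shifts, for which the segment fits are explicit.

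The main result of [15], Theorem 2 there, states that the pruned set has the correct size $m_0$ and locates each threshold to within $O(m_0\gamma_n^{3/2}d_n^{*2}\sqrt n)$. Here $\gamma_n$ is the accuracy of the candidates and $d_n^*$ is the total sparsity. Its proof, the only one we know, occupies Lemmas 4–9 and displays (20)–(101) of that paper. It combines bracketing, chaining and peeling with the inequalities of Wong et al. [12]. It then treats under-selection, over-selection and localization separately.

Two observations remove most of this work. First, a segment whose endpoints are not close to consecutive true thresholds receives a penalty so large that its lasso fit is exactly zero. Up to a small error, the criterion therefore depends only on the number of selected points and on which regimes they reproduce. Second, as a consequence, concentration is needed only on $O(n)$ deterministic intervals, so a union bound replaces the empirical process arguments. The resulting localization error is $\gamma_n$, which improves on [15] by the factor $m_0d_n^{*2}\sqrt{n\gamma_n}$.

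We do not prove the printed statement, because it is false. It needs two corrections, each supported by a counterexample in Appendix 4.

1. The factor $\log(p^2K)$ is replaced by $\log(np^2K)$. This affects only constants when the dimension $p$ is at least a positive power of $n$.
2. The fusion parameter $\lambda_1$ is multiplied by $\sqrt{\gamma_n}$, as the argument in [15, (87)] itself requires. We also show that the original value works when $d_n^*\lambda_1=o(\gamma_n)$.

No result of [15] is used, but several ideas are borrowed. The local replacement in the proof of Theorem 1 comes from [6, 15]. Lemma 5 is the cone argument of Bickel et al. [1], with curvature obtained from entrywise bounds as in van de Geer and Bühlmann [10]. The blocking is that of Yu [14], and comparison with a correctly placed partition goes back at least to Yao [13]. That a large penalty annihilates the lasso is classical. Our contribution is to apply this fact to the selection criterion.

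Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Multivariate TAR formulation

Let $x_t\in\mathbb R^p$ and $Y_t=(x_{t-1}',\dots,x_{t-K}')'$, with $K$ fixed. For $t=1,\dots,n$ we observe $(x_t,Y_t,z_t)$, where

$$x_t=A_jY_t+\epsilon_t\quad\text{if } z_t\in R_j:=(r_{j-1},r_j],\qquad j=1,\dots,m_0+1. \tag{1}$$

Here $r_0=-\infty$, $r_{m_0+1}=\infty$, and the $m_0\ge1$ thresholds $r_1<\dots<r_{m_0}$ lie in a fixed interval $[l,u]$. The noise covariance may depend on the regime. As in [15], the values $z_t$ are distinct. We write $\pi(i)$ for the time index of the $i$-th smallest.

Let $d=d_n^*$ be the total number of non-zero entries of $A_1,\dots,A_{m_0+1}$. The quantities $p$, $m_0$, $d$, $r_j$ and $A_j$ may vary with $n$. For a positive sequence $\gamma=\gamma_n$, put

$$N=n\gamma,\qquad L=\log(np^2K).$$

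The intervals $(r_j-\gamma,r_j]$ and $(r_j,r_j+\gamma]$, $1\le j\le m_0$, are called *windows*. A segment $(s,s']$ *matches* $R_j$ if $s$ and $s'$ are within $\gamma$ of $r_{j-1}$ and $r_j$, respectively. An infinite endpoint is close only to itself.

In [15], $n$ times the length of a segment stands for its sample size. This needs a convention in the tails, since the two outer segments are unbounded. We let $|I|$ be the length of $I\cap[l-1,u+1]$, and set $\Delta=\min_j|R_j|$.

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. We write $\sum_I$ for a sum over $\{t:z_t\in I\}$, $n_I$ for its number of terms, and $\mathrm{RSS}_I(\theta)=\sum_I\|x_t-\theta Y_t\|_2^2$.

## 3. The regularized estimator

### 3.1. Candidate thresholds

With $B_0=0$, let $(\hat B_1,\dots,\hat B_n)$ minimize

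$$\frac1n\sum_{i=1}^n\|x_{\pi(i)}-B_iY_{\pi(i)}\|_2^2+\lambda_1\sum_{i=1}^n\|B_i-B_{i-1}\|_\diamond+\lambda_2\sum_{i=1}^n\|B_i\|_1. \tag{2}$$

The norm $\|\cdot\|_\diamond$ is $\|\cdot\|_1$ for the hdTAR estimator and $\|\cdot\|_2$ for the mvTAR estimator. The factor $1/n$ is absent from [15, (5)] but present in [15, (86)], which is the objective analyzed there. The candidate set is

$$\hat{\mathcal A}=\{z_{\pi(i-1)}:\hat B_i\ne\hat B_{i-1},\ i\ge2\}.$$

### 3.2. Threshold selection

A set $\mathbf s\subset\hat{\mathcal A}$ of size $m$ cuts $\mathbb R$ into $m+1$ segments $I=(s,s']$. Define

$$\hat\theta_I\in\arg\min_\theta\ \{n_I^{-1}\mathrm{RSS}_I(\theta)+\eta_I\|\theta\|_1\}, \tag{3}$$

$$\mathrm{IC}(\mathbf s)=\sum_{\text{segments }I}\{\mathrm{RSS}_I(\hat\theta_I)+\eta_I\|\hat\theta_I\|_1\}+m\omega_n. \tag{4}$$

The selected thresholds $\tilde r_1<\dots<\tilde r_{\tilde m}$ form any minimizer of (4).

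### 3.3. Auto-regressive parameters

The estimate $\hat\beta_j$ solves (3) on the $j$-th selected segment, with a parameter $\alpha$ in place of $\eta_I$.

## 4. Theoretical properties

**Assumption B1.** *The process $(x_t,z_t)$ is strictly stationary, with β-mixing coefficients at most $C\exp(-ck^{\varkappa_2})$ at lag $k$. The variable $z_t$ has a density, and the coefficients of $\{z_t\}$ alone are at most $Ce^{-ck}$. Each coordinate $w$ of $x_t$ satisfies $(\mathbb E|w|^\mu)^{1/\mu}\le C\mu^{1/\varkappa_1}$ for $\mu\ge1$, where $\varkappa_1,\varkappa_2>0$ and $2/\varkappa_1+1/\varkappa_2\le3/2$. Finally, $\mathbb E[\epsilon_t\mid z_t,(x_s,z_s)_{s<t}]=0$.*

**Assumption B2.** *On $[l-2,u+2]$ the density of $z_t$ lies between two positive constants. Given $z_t=z$ in this interval, the coordinates of $(x_t,Y_t)$ obey the moment bound in B1. If $J$ is a window or a regime, the eigenvalues of $\mathbb E[Y_tY_t'\mid z_t\in J]$ are at least $c$.*

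**Assumption B3.** *There are constants $M_A,\nu>0$ with $\|A_j\|_\infty\le M_A$ and $\|A_{j+1}-A_j\|_2\ge\nu$ for all $j$. Moreover, $dL/\sqrt N\to0$.*

**Assumption B4.** *We have $m_0d^2N^{3/2}=o(\omega_n)$ and $m_0\omega_n=o(n\Delta)$.*

Assumptions B3 and B4 come from A3, A4 and A6 of [15], with the corrected logarithm. Assumption B1 covers the whole range of exponents in A2, applied to the observed process, and takes the geometric mixing in A5 to mean exponential decay.

Joint mixing, the centering of the noise, and B2 are not listed in [15], but its proof relies on conditions of this kind. Centering enters in its display (24), and joint mixing and conditional tails in (49) and (58). The density bounds enter in (69) and (103), and the eigenvalue bound in (75) and (87). We do not require $z_t$ to be exogenous or the noise to be independent.

The first result supplies a candidate near each threshold.

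**Theorem 1.** *Assume B1–B4. There is a constant $C_*$ such that, for either choice of $\|\cdot\|_\diamond$, the conditions*

$$n\lambda_2\ge C_*L/\sqrt N,\qquad n\lambda_2\sqrt d\to0,\qquad 0\le\lambda_1\le N\lambda_2/C_* \tag{5}$$

*imply that, with probability tending to one, every $r_j$ is within $\gamma$ of a point of $\hat{\mathcal A}$.*

Put $\tau=1$ for hdTAR and $\tau=\sqrt{p^2K}$ for mvTAR. With our $L$, the choices in [15] are

$$\lambda_1^\circ=C_1\tau L/\sqrt n,\qquad\lambda_2^\circ=C_2\tau L/(n\sqrt N), \tag{6}$$

and A4 there requires $\tau dL/\sqrt N\to0$. Under that requirement, $(\sqrt\gamma\,\lambda_1^\circ,\lambda_2^\circ)$ satisfies (5) when $C_2$ is large.

For the selection step we use the penalties of Assumption A7 in [15].

**Assumption B5.** *For constants $D_0,D_1>0$ and a sufficiently large constant $D_2$:*

*(a) if $|I|\le\gamma$, then $\eta_I=D_0\sqrt N L$;*

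*(b) if $I$ matches a regime, then $\eta_I=D_1L/\sqrt{n|I|}+D_2d\gamma/|I|$;*

*(c) otherwise, $\eta_I=D_1L/\sqrt{n|I|}+D_2d$.*

The original proof also needs $D_2$ to dominate a deviation bound; see [15, (75)]. We can now state the main result.

**Theorem 2.** *Assume B1–B5. Let $\lambda_1,\lambda_2$ satisfy (5), or be any other values for which the conclusion of Theorem 1 holds. Then*

$$\mathbb P\Big(\tilde m=m_0\ \text{ and }\ \max_{1\le j\le m_0}|\tilde r_j-r_j|\le\gamma\Big)\to1. \tag{7}$$

Since $m_0\gamma^{3/2}d^2\sqrt n=(m_0d^2\sqrt N)\gamma$, this implies both conclusions of [15, Theorem 2], for hdTAR and for mvTAR. The rate of [15, Theorem 3] also follows.

**Theorem 3.** *In the setting of Theorem 2, take $\alpha\asymp\sqrt{L/N}$. With probability tending to one, $\max_j\|\hat\beta_j-A_j\|_2\le C\sqrt{dL/N}$.*

## 5. Discussion

The proof shows how much of the selection is done by Assumption B5. Case (b) refers to the true thresholds, and it is the only case in which anything is fitted. Zhang et al. note that these penalties are hard to choose in practice and use BIC-type rules instead. Neither their theorem nor ours covers those rules.

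We also make no claim for the values (6) when the factor $1/n$ is dropped from (2). With that factor, Appendix 4 gives a range in which (6) works and an example in which it fails. We do not determine the exact boundary.

## Appendix

**Notations.** A *cell* is an interval $(i\gamma/2,(i+1)\gamma/2]$, $i\in\mathbb Z$, contained in $[l-2,u+2]$. Cells and windows are called *short*. Let $\mathcal J$ consist of the short intervals and the regimes. Put $N_J=n\mathbb P(z_t\in J)$ and $N_j=N_{R_j}$. Since $d\ge1$ and $\Delta\lesssim1$, Assumptions B2–B4 give

$$N\gg d^2L^2,\qquad N_j\asymp n|R_j|\ge n\Delta\gg d^2N^{3/2},\qquad\gamma\lesssim n^{-1/3}, \tag{8}$$

where $\gg$ means that the ratio diverges. In particular, $\Delta\gg\gamma$, the family $\mathcal J$ has $O(n)$ members, and $N_J\asymp N$ for short $J$.

The symbol $f_t$ denotes a product of two coordinates, possibly equal, of $(1,x_t',Y_t',\epsilon_t')$. Throughout, $n$ is large.

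### Appendix 1: Two standard tools

**Blocking** [14, Corollary 2.7]. Take $g$ blocks of a stationary sequence, with consecutive blocks at distance at least $k$. Their joint law is within total variation distance $(g-1)\beta(k)$ of the product of their laws.

**Bernstein's inequality** [2, Theorem 2.10]. Let the $U_i$ be independent, with $\sum_i\mathbb E|U_i|^\mu\le\frac12\mu!\,vb^{\mu-2}$ for all integers $\mu\ge2$. Then, for $y>0$,

$$\mathbb P\Big(\Big|\sum_i(U_i-\mathbb EU_i)\Big|>\sqrt{2vy}+by\Big)\le2e^{-y}.$$

The hypothesis holds, in particular, if $|U_i|\le b$ and $\sum_i\mathbb EU_i^2\le v$.

### Appendix 2: Technical lemmas

**Lemma 4.** *Under B1–B4, with probability tending to one, the following hold for all products $f$, all $J\in\mathcal J$ and all $j$:*

$$\max_t|f_t|\lesssim L^{3/2}, \tag{9}$$

$$\Big|\sum\nolimits_Jf_t-N_J\,\mathbb E[f_t\mid z_t\in J]\Big|\lesssim N_JL/\sqrt N, \tag{10}$$

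$$\Big\|\sum\nolimits_{R_j}\epsilon_tY_t'\Big\|_\infty\lesssim\sqrt{N_jL}+L^{5/2}=o\big(L\sqrt{N_j}\big). \tag{11}$$

**Proof of Lemma 4.** Put $a=2/\varkappa_1$. Since $\epsilon_t=x_t-\mathbb E[x_t\mid Y_t,z_t]$, the Jensen and Cauchy–Schwarz inequalities give $(\mathbb E|f_t|^\mu)^{1/\mu}\lesssim\mu^a$. The same bound holds given $z_t\in J$. For bounded $J$ this follows from B2, and the two outer regimes have probability bounded away from zero.

For a large constant $C_0$, set

$$M=C_0L^a,\quad q=K+\lceil C_0(\log n)^{1/\varkappa_2}\rceil,\quad h_0=\lceil C_0\log n\rceil,\quad V=\min(q,20h_0).$$

Then $V\lesssim L$ and, by B1, $qM\lesssim L^{3/2}$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Call a block *good* if all products satisfy $|f_t|\le M$ on it, and $z_t$ visits each short interval at most $V$ times during it.

*All blocks are good with probability $1-O(n^{-4})$.* Markov's inequality with $\mu=5L$ gives $\mathbb P(|f_t|>M)\le e^{-5L}$, and there are $O(e^L)$ pairs $(f,t)$. More than $V$ visits in a block are possible only if $V=20h_0$. In that case, 20 of the visits are at least $h_0$ apart. By blocking for $\{z_t\}$, a union bound and (8), this occurs for some block and some short interval with probability

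$$\lesssim n^2q^{20}(\gamma^{20}+e^{-ch_0})\lesssim n^{-4}.$$

In particular, (9) holds.

*Reduction to independent blocks.* Fix $f$ and $J$. Let $U_i$ be the sum of $f_t1\{z_t\in J\}$ over block $i$ if that block is good, and zero otherwise. When all blocks are good, $\sum_iU_i=\sum_Jf_t$. By Cauchy–Schwarz, the means of these two sums differ by $O(n\cdot n^{-2})$.

The odd blocks can be made independent at total variation cost at most $n\beta(q-K)\to0$, and so can the even blocks. This cost is paid once for all $(f,J)$. Apply Bernstein's inequality with $y=2L$ and take a union bound over the $O(e^L)$ pairs $(f,J)$. With probability tending to one, every deviation in (10) is then $O(\sqrt{vL}+bL+1)$. It remains to find $v$ and $b$.

*Short intervals.* Let $b_0=\max(1,L^{a-1})$. The quantity $\min(\mu,L)^a$ is at most $\mu^a$ and also at most $\mu b_0$. Using the first bound twice and the second $\mu-2$ times,

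$$\mathbb E\big[|f_t|^\mu1\{|f_t|\le M\}\mid z_t\in J\big]\le\{C\min(\mu,L)^a\}^\mu\le\mu!\,(C')^\mu b_0^{\mu-2}.$$

Each $U_i$ has at most $V$ non-zero terms, so Hölder's inequality gives

$$\sum_i\mathbb E|U_i|^\mu\le V^{\mu-1}N_J\,\mu!\,(C')^\mu b_0^{\mu-2}.$$

Thus $v\lesssim VN$ and $b\lesssim Vb_0$. Since $VL\lesssim L^2$ and $VL^a\le qM\lesssim L^{3/2}$, the deviation is $\lesssim L\sqrt N+L^2\lesssim L\sqrt N$. This is (10).

*Regimes.* Take $b=qM$. Cauchy–Schwarz gives $v\lesssim qN_j$, so the deviation is $\lesssim L^{5/4}\sqrt{N_j}+L^{5/2}$. By (8), this implies (10). If $f_t$ is an entry of $\epsilon_tY_t'$, the terms $f_t1\{z_t\in R_j\}$ are centered and uncorrelated by B1. Then $v\lesssim N_j$, which gives (11). ∎

The rest of the argument is deterministic and takes place on the event of Lemma 4. Applying (10) to $f_t=1$ and to squares, and using $2|ww'|\le w^2+w'^2$, we obtain

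$$n_J\asymp N_J,\qquad\sum\nolimits_J|f_t|\lesssim N_J\qquad(J\in\mathcal J). \tag{12}$$

**Lemma 5.** *Let $I$ be a window inside $R_j$ or a segment matching $R_j$. Put*

$$Q_I(\delta)=\sum\nolimits_I\|\delta Y_t\|_2^2,\qquad\sigma_I=\Big\|\sum\nolimits_I(x_t-A_jY_t)Y_t'\Big\|_\infty.$$

*(i) For a window, $n_I\asymp N$ and $\sigma_I\lesssim L\sqrt N$. For a matching segment, $n_I\asymp n|I|\asymp N_j$ and $\sigma_I\le o(L\sqrt{N_j})+CdN$. In both cases, every matrix $\delta$ with rows $\delta_h$ satisfies*

$$Q_I(\delta)\ge n_I\Big(c\|\delta\|_2^2-\frac{CL}{\sqrt N}\sum_h\|\delta_h\|_1^2\Big). \tag{13}$$

*(ii) Suppose that $\lambda>0$, $\lambda\ge8\sigma_I$, and*

$$\mathrm{RSS}_I(\theta)+\lambda\|\theta\|_1\le\mathrm{RSS}_I(A_j)+\lambda\|A_j\|_1+\tfrac\lambda4\|\theta-A_j\|_1. \tag{14}$$

*Then*

$$\|\theta-A_j\|_2\lesssim\frac{\lambda\sqrt d}{n_I},\qquad\|\theta-A_j\|_1\lesssim\frac{\lambda d}{n_I},\qquad|\mathrm{RSS}_I(\theta)-\mathrm{RSS}_I(A_j)|\lesssim\frac{\lambda^2d}{n_I}.$$

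**Proof of Lemma 5.** For a window, (i) follows from (10), B2 and the inequality $|vEv'|\le\|E\|_\infty\|v\|_1^2$ for row vectors $v$.

If $I$ matches $R_j$, their symmetric difference lies in at most four windows. By (12), passing from $R_j$ to $I$ changes each sum $\sum f_t$ by $O(N)$, and $N\lesssim N_j/\sqrt N$. This gives the claims on $n_I$ and $Q_I$. Since $\|A_j\|_1\le M_Ad$, the same passage changes $\sigma_I$ by $O(dN)$. The claim on $\sigma_I$ now follows from (11).

For (ii), let $\delta=\theta-A_j$ and let $S$ be the support of $A_j$. The difference $\mathrm{RSS}_I(\theta)-\mathrm{RSS}_I(A_j)$ is within $2\sigma_I\|\delta\|_1\le\frac\lambda4\|\delta\|_1$ of $Q_I(\delta)$. Hence (14) gives

$$0\le Q_I(\delta)\le\tfrac{3\lambda}2\|\delta_S\|_1-\tfrac\lambda2\|\delta_{S^c}\|_1.$$

It follows that $\|\delta\|_1\le4\|\delta_S\|_1\le4\sqrt d\|\delta\|_2$. As $dL/\sqrt N\to0$, inequality (13) yields

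$$n_I\|\delta\|_2^2\lesssim Q_I(\delta)\lesssim\lambda\sqrt d\|\delta\|_2.$$

All three bounds follow. ∎

**Lemma 6.** *Under B5, $\hat\theta_I=0$ for every segment $I$ that matches no regime.*

**Proof of Lemma 6.** We have $\mathrm{RSS}_I(\theta)\ge\mathrm{RSS}_I(0)-2\|\sum_Ix_tY_t'\|_\infty\|\theta\|_1$. It therefore suffices to show that $2\|\sum_Ix_tY_t'\|_\infty<n_I\eta_I$. In case (a), this follows from (9), because $\sqrt NL\gg L^2$.

In case (c), suppose first that $I\subset[l-\frac32,u+\frac32]$. Then $I$ contains $g\ge1$ cells and is covered by $g+2$ cells. By (12), $\sum_I|f_t|\lesssim gN\lesssim n_I$.

Otherwise $I$, which meets $[l-1,u+1]$, contains at least $c/\gamma$ cells. Then $n_I\gtrsim n$, and summing (12) over the regimes again gives $\sum_I|f_t|\lesssim n_I$. In both situations $\eta_I\ge D_2$ suffices when $D_2$ is large. ∎

### Appendix 3: Proofs of the main results

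#### A.1. Proof of Theorem 1

Suppose that no candidate is within $\gamma$ of $r_j$. Then $\hat B_i$ takes a single value $B$ on the two windows at $r_j$. Replace $B$ by $A_j$ on the left window $I$. At most two increments in (2) change, each by at most $\|B-A_j\|_\diamond$. With $\lambda=n\lambda_2n_I$, optimality gives

$$\mathrm{RSS}_I(B)+\lambda\|B\|_1\le\mathrm{RSS}_I(A_j)+\lambda\|A_j\|_1+2n\lambda_1\|B-A_j\|_\diamond. \tag{15}$$

For large $C_*$, condition (5) and Lemma 5(i) give $\lambda\ge8\sigma_I$ and $2n\lambda_1\le\lambda/4$. Since $\|\cdot\|_\diamond\le\|\cdot\|_1$, Lemma 5(ii) yields $\|B-A_j\|_2\lesssim n\lambda_2\sqrt d\to0$. The right window gives the same bound for $\|B-A_{j+1}\|_2$. Together these contradict $\|A_{j+1}-A_j\|_2\ge\nu$. ∎

#### A.2. Proof of Theorem 2

Let $g_j=\mathrm{RSS}_{R_j}(0)-\mathrm{RSS}_{R_j}(A_j)$ be the gain from fitting regime $j$. By (11), (13) and $\|A_j\|_1\le\sqrt d\|A_j\|_2$,

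$$\begin{aligned}g_j=Q_{R_j}(A_j)+2\sum\nolimits_{R_j}\epsilon_t'A_jY_t&\ge cN_j\|A_j\|_2^2-L\sqrt{dN_j}\,\|A_j\|_2\\&\ge c'n\Delta\|A_j\|_2^2-CdL^2.\end{aligned} \tag{16}$$

Every segment $I$ matching $R_j$ earns nearly this gain. Indeed, B5(b) gives $\lambda:=n_I\eta_I\asymp D_1L\sqrt{N_j}+D_2dN$, so $\lambda\ge8\sigma_I$ for large $D_2$. Also $\eta_I\to0$ uniformly, by (8). Lemma 5(ii) and (8) now give $\eta_I\|\hat\theta_I\|_1\lesssim d$ and

$$|\mathrm{RSS}_I(\hat\theta_I)-\mathrm{RSS}_I(A_j)|\lesssim dL^2+d^3N^2/N_j\lesssim d^2N.$$

Moreover, $\mathrm{RSS}_I(0)-\mathrm{RSS}_I(A_j)=\sum_I(2x_t'A_jY_t-\|A_jY_t\|_2^2)$. Applying (12) to the at most four windows covering the symmetric difference of $I$ and $R_j$ shows that this equals $g_j+O(d^2N)$.

Thus a segment matching $R_j$ contributes $\mathrm{RSS}_I(0)-g_j+O(d^2N)$ to (4). By Lemma 6, a non-matching segment contributes exactly $\mathrm{RSS}_I(0)$. Since $\Delta\gg\gamma$, a partition matches each regime at most once. Therefore, uniformly over sets $\mathbf s$ of any size $m$,

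$$\mathrm{IC}(\mathbf s)=\sum_{t=1}^n\|x_t\|_2^2-\sum_{j:\ R_j\text{ matched by }\mathbf s}g_j+m\omega_n+O(m_0d^2N). \tag{17}$$

By the conclusion of Theorem 1, some set of $m_0$ candidates matches every regime. Compare the minimizer with that set, and let $\mathcal U$ index the regimes that the minimizer leaves unmatched. From (16), (17) and B4,

$$c'n\Delta\sum_{j\in\mathcal U}\|A_j\|_2^2+\tilde m\,\omega_n\le(m_0+o(1))\,\omega_n. \tag{18}$$

This gives $\tilde m\le m_0$. Since $m_0\omega_n=o(n\Delta)$, it also shows that every regime with $\|A_j\|_2\ge\nu/2$ is matched.

By B3, each threshold borders such a regime. Hence each of the $m_0$ disjoint intervals $[r_j-\gamma,r_j+\gamma]$ contains a selected point. There are at most $m_0$ selected points, so (7) follows. ∎

#### A.3. Proof of Theorem 3

By Theorem 2, the $j$-th selected segment $I$ matches $R_j$. Lemma 5(i) and (8) give

$$\sigma_I/n_I\lesssim LN^{-3/4}+N^{-1/2}=o\big(\sqrt{L/N}\big).$$

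Apply Lemma 5(ii) with $\lambda=\alpha n_I$. ∎

### Appendix 4: The original formulation

This appendix is not needed for Theorems 1–3. In both examples we use hdTAR with $K=1$. The coordinates of $\epsilon_t$ are i.i.d. with density proportional to $e^{-y^4}$, independently over time and of $\{z_t\}$. We take $A_2=e_1e_2'$, where $e_1,e_2$ are coordinate vectors, and all other $A_j=0$. Then $d=1$, $\varkappa_1=4$ and $\varkappa_2=1$. Both examples satisfy A1–A6 of [15], as well as B1 and B2.

**Example 1 (the factor $\log(p^2K)$ is too small).** Take $m_0=1$, $r_1=0$, $p=\lceil\log n\rceil$, $N=(\log\log n)^3$ and $\omega_n=\log n$. Let $\Phi$ be the standard normal law. Put $H_1=\{|z|>e^{-1}\}$ and $H_k=\{e^{-k}<|z|\le e^{1-k}\}$ for $k\ge2$.

Generate $\{z_t\}$ in independent runs. For each run, draw $k$ with probability proportional to $\Phi(H_k)/k$, and output $k$ independent values from $\Phi(\cdot\mid H_k)$. The stationary version has marginal law $\Phi$. It is geometrically β-mixing, because it regenerates after aperiodic run lengths that have an exponential moment (see [5, Section 2.1.1]).

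Let $\rho=\sqrt{\log n}/n$. A value with $|z_t|\le\rho$ requires $k>\log(1/\rho)$. This has probability $O(\rho)$ for the initial run and $O(\rho/\log n)$ for each later run. With probability tending to one, no observation, and hence no candidate, is within $\rho$ of $r_1$.

The error bound claimed in [15, Theorem 2] is $O(N^{3/2}/n)=o(\rho)$. That theorem therefore fails here, for any tuning and either normalization of (2).

**Example 2 (the value $\lambda_1^\circ$ is too large).** Take $p=n$, i.i.d. standard normal $z_t$, and

$$m_0=2,\quad r_1=0,\quad r_2=n^{-2/3},\quad N=n^{1/10},\quad\omega_n=n^{1/5}.$$

Given $\{z_t\}$, each entry of $\sum_{i'\ge i}\epsilon_{\pi(i')}\epsilon_{\pi(i')-1}'$ splits, by the parity of the time index, into two sums of independent centered sub-Gaussian variables. A union bound shows that all these entries are $O_P(\sqrt{n\log n})$, uniformly in $i$.

Furthermore, $x_t=\epsilon_t$ at all but $O_P(n^{1/3})$ times, and all coordinates are uniformly $O_P((\log n)^{1/4})$. Consequently,

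$$\max_i\Big\|\sum_{i'\ge i}x_{\pi(i')}Y_{\pi(i')}'\Big\|_\infty=O_P\big(\sqrt{n\log n}\big)=o_P(n\lambda_1^\circ).$$

Write (2) in terms of the increments $B_i-B_{i-1}$ and argue as at the start of the proof of Lemma 6. With probability tending to one, the unique minimizer is zero. Then $\hat{\mathcal A}=\emptyset$ and $\tilde m=0$. Theorems 1 and 2 of [15] thus fail for every choice of $C_1,C_2>0$.

The original tuning does work when $\gamma$ is not too small.

**Proposition 7.** *Assume B1–B4, use the values (6), and suppose that $d\lambda_1^\circ=o(\gamma)$. Then the conclusion of Theorem 1 holds. Under B5, so do those of Theorems 2 and 3.*

**Proof of Proposition 7.** Put $\Lambda=n\lambda_1^\circ$, so that $\Lambda d=o(N)$. Let $\sigma_*=\sup_I\|\sum_I\epsilon_tY_t'\|_\infty$, where $I$ ranges over all intervals.

Apply the argument of Lemma 4 to the half-lines ending at the $i/n$-quantiles of $z_t$, with $v\lesssim n$ and $b=qM$. Their noise sums are $O(\sqrt{nL}+L^{5/2})$. The same argument with $f_t=1$ and $v=b=q$ shows that $O(qL)$ observations lie between consecutive quantiles. These contribute $O(qLM)=O(L^{5/2})$. Hence $4\tau\sigma_*\le\Lambda$ with probability tending to one.

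Let $E_i$ be $\hat B_i$ minus the true matrix at rank $i$, with $E_0=0$, and put $H=M_Ad$. The true path, started from zero, has total variation at most $2H$. Consider a maximal run $i_0<i\le i_1$ on which $\|E_i\|_1>2H$, and set

$$T=\sum_{i=i_0+1}^{\min(i_1+1,n)}\|E_i-E_{i-1}\|_\diamond.$$

Replace $\hat B_i$ by the true matrix on this run. The sparsity penalty does not increase. The sum of the affected increment norms was at least $T-2H$ and becomes at most $6H$. By summation by parts and $\|\cdot\|_1\le\tau\|\cdot\|_\diamond$, the residual sum of squares rises by at most $2\tau\sigma_*(T+2H)$. Optimality gives $T-8H\le(T+2H)/2$, so $T\le18H$. Therefore $\max_i\|E_i\|_\diamond\le20H$.

Now suppose that no candidate is within $\gamma$ of $r_j$, and put $\delta=B-A_j$ in (15). Since $\|\delta\|_\diamond\lesssim d$ and $\lambda\asymp\tau L\sqrt N\lesssim\Lambda$, we obtain $Q_I(\delta)\lesssim\Lambda d$. For either norm, $\sum_h\|\delta_h\|_1^2\lesssim\tau\|\delta\|_\diamond^2$. As $d\sqrt N\lesssim\sqrt n$ by (8), inequality (13) gives

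$$N\|\delta\|_2^2\lesssim\Lambda d+\tau L\sqrt N\,d^2\lesssim\Lambda d=o(N).$$

The same holds for $B-A_{j+1}$, contradicting B3. ∎
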